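# A nearly first-order lower bound for ψ-relaxed controls of continuous-time Markov decision processes in random environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Zhao proved that a continuous-time Markov decision process in a diffusion environment has an optimal control among the Markov policies with a prescribed modulus of continuity in time. We determine, up to logarithmic factors, how much this restriction can cost when the rates are bounded and continuous in the action, and the coefficients and costs are uniformly smooth and bounded. Policies with Lipschitz constant $1/h$ lose $O(h^2)$ if the costs do not involve the environment, and $O(h)$ in general. Our main result is a model with countably many states, action set $[0,1]$ and a one-dimensional environment in which they lose at least $c\,h/(\log(1/h)\log\log(1/h))^2$. In the same model, piecewise constant policies on the best partition into $n$ intervals, common to all states, lose $n^{-1-o(1)}$. For Lipschitz policies, every order strictly between one and two occurs in a variant of the model.

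## 1. Introduction

In a continuous-time Markov decision process (CTMDP), a decision-maker chooses the transition rates of a Markov chain, for instance the admission and service rates of a queue; see the monograph [4]. On a finite horizon, optimal policies typically change abruptly in time. With finitely many states and actions they can be chosen piecewise constant [9]. Existence results for countable state spaces can be found in [5].

Shao and Zhao [11] added to the chain $(\Lambda_t)$ an environment
$$dX_t=b(X_t,\Lambda_t)\,dt+\sigma(X_t,\Lambda_t)\,dB_t, \tag{1.1}$$
and considered the criterion
$$J(\nu)=\mathbb E\Big[\int_0^T f\big(t,X_t,\Lambda_t,\nu_t(\cdot|\Lambda_t)\big)\,dt+g(X_T,\Lambda_T)\Big]. \tag{1.2}$$
The policy $\nu$ sees the time and the current state of the chain, but not the environment. They proved that a minimizer exists among the *$\psi$-relaxed controls*, for which each curve $t\mapsto\nu_t(\cdot|\theta)$ has a given modulus of continuity $\psi$. We ask how close such a minimizer must be to optimal among all Markov policies.

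Most related error estimates concern fully observed systems. First-order bounds for time discretizations of controlled jump processes go back to van Dijk [2]; see also [3], and [7] for diffusions. Pradhan and Rathia [10] proved near optimality of Lipschitz and piecewise constant policies for regime-switching diffusions. Zhong and Ouyang [14] identified the first-order loss in finite-state jump control when an action must be kept after the chain has jumped. For step policies that react to jumps, as all our policies do, they obtained second-order bounds under Lipschitz and quadratic growth conditions. For finite-dimensional control-affine systems, Veliov [12] gave conditions under which step controls are accurate to higher than first order.

These results might suggest that smooth data always give an order higher than one. We show that this is true for classical CTMDPs and false in a random environment. Let $\Delta(h)$ be the loss for $\psi(r)=r/h$, and assume the boundedness and smoothness conditions (A1)–(A3) below. Our results are of two kinds.

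- **Upper bounds.** Without an environment $\Delta(h)=O(h^2)$, and with one $\Delta(h)=O(h)$. The constants do not depend on the state space (Theorem 2.2 and Proposition 3.1). The proofs use standard tools.
- **Lower bounds.** There is a countable-state model with $\Delta(h)=h^{1+o(1)}$, and for each $\alpha\in(1,2)$ there is one with $\Delta(h)\asymp h^\alpha$ (Theorem 3.2 and Corollary 3.3). This is the main contribution. We know of no earlier lower bound of this kind.

In the examples, the initial state feeds many absorbing states, and its action determines where the flow is concentrated. If the action sweeps through $[0,1]$, each absorbing state receives a short burst of probability. The burst changes the conditional law of the environment in that state, so the best action there changes abruptly.

The difficulty is to make the sweep optimal. A smooth tracking cost such as $(u-t)^2$ charges only $h^2$ for a deviation of size $h$, far less than the loss we want to exhibit. We instead choose the rates so that the interaction between the states enforces the sweep. To prove global optimality we use a pair of dual potentials, as in Kantorovich duality [13]. The dual inequality fails on one region, which we control by the Hardy–Littlewood maximal inequality [6].

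Section 2 gives the formulation and treats classical CTMDPs. Section 3 treats CTMDPs in a random environment.

## 2. Loss of optimality for CTMDPs

### 2.1 Formulation and assumptions

Let $\mathcal S$ be a finite or countable set, $U\subset\mathbb R^k$ a compact set, and $T>0$. Under the action $u$, the chain jumps from $\theta$ to $\gamma\ne\theta$ at rate $q(\theta,\gamma;u)$. Put
$$Q_u\varphi(\theta)=\sum_{\gamma\neq\theta}q(\theta,\gamma;u)\big(\varphi(\gamma)-\varphi(\theta)\big).$$
Functions on $U$ are extended by integration to the set $\mathscr P(U)$ of probability measures, which carries the Wasserstein distance $W_1$. The environment takes values in $\mathbb R^d$. We use the following hypotheses.

- **(A1)** $M:=\sup_{\theta,u}\sum_\gamma q(\theta,\gamma;u)<\infty$, and $u\mapsto Q_u\varphi(\theta)$ is continuous for every $\theta$ and every bounded $\varphi$.
- **(A2)** There are a function $\Phi:\mathcal S\to[1,\infty)$ with finite sublevel sets and a constant $\lambda>0$ such that $Q_u\Phi\le\lambda\Phi$ for all $u$.
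- **(A3)** The functions $b,\sigma,g$ are $C^3$ in $x$. The function $f$ is continuous, and $C^3$ in $(t,x)$. These functions and derivatives are bounded uniformly in all variables.

They imply the hypotheses of [11, Theorem 3.3]. Condition (A2) is included only for that purpose.

A *Markov policy* is a measurable family $\nu_t(\cdot|\theta)\in\mathscr P(U)$. It determines a chain $(\Lambda_t)$, independent of $(B_t)$, and then the solution of (1.1). Fix the initial point $(x_0,\theta_0)$, and let $V$ be the infimum of (1.2) over all Markov policies.

**Definition 2.1.** Let $\psi\geq 0$ be nondecreasing with $\psi(0+)=0$. As in [11], a Markov policy is *$\psi$-relaxed* if
$$W_1\big(\nu_t(\cdot|\theta),\nu_{t'}(\cdot|\theta)\big)\le\psi(|t-t'|)\qquad\text{for all }t,t',\theta.$$
It is an *$n$-step policy* if $[0,T]$ can be divided into at most $n$ intervals on each of which $t\mapsto\nu_t$ is constant. The partition is arbitrary, but it is the same for all states.

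We denote by $V+\Delta_\psi$ and $V+\Delta^{\rm st}(n)$ the infima of $J$ over these two classes. For $\psi(r)=r/h$ we write $\Delta(h)=\Delta_\psi$.

Given a Markov policy $\nu$, its moving average is
$$\nu^h_t=\frac1h\int_0^h\nu_{(t-r)^+}\,dr. \tag{2.1}$$
This policy is $\psi$-relaxed whenever
$$\psi(r)\ge \operatorname{diam}(U)\min\{1,r/h\},\qquad 0\le r\le T. \tag{2.2}$$

In the upper bounds, $C$ denotes constants depending only on $T$, $M$, $d$ and the bounds in (A3).

### 2.2 A second-order estimate

**Theorem 2.2.** *Assume (A1) and (A3), and suppose that $f$ and $g$ do not depend on $x$. Then $\Delta_\psi\le Ch^2$ under (2.2), and $\Delta^{\rm st}(n)\le Cn^{-2}$.*

*Proof.* Consider the optimality equation
$$-\partial_tv(t,\theta)=\min_{u\in U}A(t,\theta,u),\qquad A:=f+Q_uv,\qquad v(T,\cdot)=g.$$
This is an ordinary differential equation in $\ell^\infty(\mathcal S)$ with a Lipschitz right-hand side. It has a solution whose time derivative is Lipschitz. Hence $\partial_tA$ is bounded by a constant $K$ and is $K$-Lipschitz in $t$, uniformly in $(\theta,u)$. Dynkin's formula gives
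$$J(\nu)-v(0,\theta_0)=\sum_\theta\int_0^T\mathbb P(\Lambda_t=\theta)\Big[A\big(t,\theta,\nu_t(\cdot|\theta)\big)-\min_uA(t,\theta,u)\Big]dt. \tag{2.3}$$
Thus a measurable minimizer $u^*(t,\theta)$ of $A$ is an optimal policy, and $V=v(0,\theta_0)$.

Fix $\theta$ and omit it from the notation. Put
$$e(s,t)=A(t,u^*(s))-A(t,u^*(t))\ge0,\qquad \beta(t)=Kt-(\partial_tA)(t,u^*(t)).$$
For $s<t$,
$$e(s,t)+e(t,s)=\int_s^t\big[\partial_tA(r,u^*(s))-\partial_tA(r,u^*(t))\big]dr\le(t-s)\big(\beta(t)-\beta(s)\big).$$
In particular $\beta$ is nondecreasing.

Suppose that at each time $t$ the policy $\nu$ is a mixture of the actions $u^*(s)$ with $(t-h)^+\le s\le t$. Then the bracket in (2.3) is at most $h[\beta(t)-\beta((t-h)^+)]$. Its integral is therefore at most $h^2(\beta(T)-\beta(0))\le Ch^2$. Since $\mathbb P(\Lambda_t=\theta)\le e^{MT}\mathbb P(\Lambda_T=\theta)$, summing over $\theta$ gives $J(\nu)-V\le Ch^2$.

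This applies to the moving average (2.1) of $\delta_{u^*}$. It also applies to the policy that uses $u^*(ih,\theta)$ on $[ih,(i+1)h)$, with $h=T/n$. ∎

## 3. Loss of optimality for CTMDPs in a random environment

### 3.1 Upper and lower bounds

When the costs depend on $X_t$, the optimality equation on $\mathcal S$ is no longer available. Averaging still gives first order.

**Proposition 3.1.** *Assume (A1) and (A3). Then $\Delta_\psi\le Ch$ under (2.2), and $\Delta^{\rm st}(n)\le C/n$.*

*Proof.* Let $\nu,\nu'$ be Markov policies, and let $v(t,x,\theta)$ be the cost of $\nu'$ from $(t,x,\theta)$ onwards. Conditionally on the chain, (1.1) has coefficients that are measurable in time and uniformly $C^3$ in $x$. Differentiation with respect to the initial point [8, Chapter 2, §8] gives $\sup_{t,\theta}\|v(t,\cdot,\theta)\|_{C^2}\le C$.

Under any Markov policy and from any starting point, Dynkin's formula gives
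$$|\mathbb E\varphi(X_t,\Lambda_t)-\mathbb E\varphi(X_{t'},\Lambda_{t'})|\le C|t-t'|\sup_\theta\|\varphi(\cdot,\theta)\|_{C^2}. \tag{3.1}$$
By (3.1) and the Markov property, $v$ is uniformly Lipschitz in $t$.

For $\pi:\mathcal S\to\mathscr P(U)$, define
$$G(t,\pi)=\mathbb E^\nu\big[f(t,X_t,\Lambda_t,\pi(\Lambda_t))+Q_{\pi(\Lambda_t)}v(t,X_t,\cdot)(\Lambda_t)\big].$$
This function is bounded and affine in $\pi$. By (3.1), it is $C$-Lipschitz in $t$ for each $\pi$. The generators of the two policies differ by a bounded operator, so Duhamel's formula gives
$$J(\nu')-J(\nu)=\int_0^T\big[G(t,\nu'_t)-G(t,\nu_t)\big]dt.$$

A change of variable shows that $\big|\int_0^T[G(t,\nu_{(t-r)^+})-G(t,\nu_t)]dt\big|\le Cr$. Taking $\nu'=\nu^h$, we obtain $|J(\nu^h)-J(\nu)|\le Ch$. If instead $\nu'$ is the average of $\nu$ on each of $n$ equal intervals, then each interval contributes at most $Cn^{-2}$. Taking the infimum over $\nu$ proves both bounds. ∎

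Our main result shows that the exponent one cannot be increased. Put $H_N=1+\log(1+3N)$.

**Theorem 3.2.** *Let $\mathcal N$ be a nonempty set of integers $N\ge2$, and let the numbers $\kappa_N>0$ satisfy*
$$\sum_{N\in\mathcal N}\kappa_NH_N^3\le10^{-7}. \tag{3.2}$$
*There is a model satisfying (A1)–(A3), with $3+\sum_{N\in\mathcal N}N$ states and*
$$U=[0,1],\quad T=\log4,\quad M=d=1,\quad \sigma\equiv1,\quad b=b(\theta)\in\{0,1\},\quad g\equiv0,$$
*in which the bounds in (A3) are absolute constants and the following statements hold.*

*(a) The value $V$ is attained by a deterministic Markov policy. This policy is Lipschitz in time in one state, and piecewise constant with at most one switch in every other state.*

*(b) If $0<h\le1$, $\psi(h)\le1/4$, $N\in\mathcal N$ and $Nh\ge640$, then*
$$\Delta_\psi\ge\kappa_N\min\Big\{\frac1{512},\ \frac h{80}\log\frac{Nh}{80}\Big\}.$$

*(c) If $N\in\mathcal N$ and $N\ge400n$, then $\Delta^{\rm st}(n)\ge10^{-5}\kappa_N/n$.*

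*(d) If $0<h\le1/4$, then $\Delta(h)\le4h\sum_{N\in\mathcal N}\kappa_N\log(1+4Nh)$.*

**Corollary 3.3.** *The models of Theorem 3.2 include the following, where $c>0$ is an absolute constant.*

*(i) A countable-state model in which, for all small $h$, all $\psi$ with $\psi(h)\le1/4$, and all large $n$,*
$$\Delta_\psi\ge\frac{c\,h}{\big(\log(1/h)\log\log(1/h)\big)^2},\qquad \Delta^{\rm st}(n)\ge\frac{c}{n(\log n)^3(\log\log n)^2}.$$

*(ii) For each $\alpha\in(1,2)$, a countable-state model with $\Delta(h)\asymp h^\alpha$ as $h\to0$.*

*(iii) For each large $N$, a model with $N+3$ states and $\sup_{0<h\le1}\Delta(h)/h^2\ge cN/(\log N)^3$.*

*Proof.* (i) Take $\mathcal N=\{2^{2^i}:i\ge1\}$ and $\kappa_N=10^{-8}i^{-2}H_N^{-3}$ for $N=2^{2^i}$. Apply (b) with $h^{-2}\le N<h^{-4}$, and (c) with $400n\le N<(400n)^2$.

(ii) Take $\mathcal N=\{2^i:i\ge1\}$ and $\kappa_N=c_\alpha N^{1-\alpha}$, with $c_\alpha$ small enough for (3.2). The lower bound follows from (b), with $h/4$ in place of $h$ and $2560\le Nh<5120$. For the upper bound, split the sum in (d) at $N=1/h$. Both parts are $O(h^{\alpha-1})$.

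(iii) Take $\mathcal N=\{N\}$, $\kappa_N=10^{-7}H_N^{-3}$ and $h=2560/N$, and apply (b) with $h/4$. ∎

For example, let $\psi(r)=Lr^\beta$ with $0<\beta\le1$. Proposition 3.1 gives a loss $O(L^{-1/\beta})$ as $L\to\infty$, and the model in (i) attains this up to logarithms. By Theorem 2.2, the same controlled chain loses only $O(L^{-2/\beta})$ for any costs that satisfy (A3) and do not depend on $x$.

### 3.2 A deterministic problem

Before proving Theorem 3.2, we solve the deterministic problem to which the model will reduce. Fix $N\ge2$, and put
$$H=H_N,\qquad \Gamma=10^6H^2,\qquad I_N=\{N+1,\dots,2N\}.$$
Define
$$p_N(y)=\begin{cases}1/(1+y),&y\ge0,\\ \min\{1,\Gamma/|y|\},&y<0,\end{cases}$$
$$\omega(y)=\log(1+y^+)-\frac{y^+}{1+y^+},\qquad \ell_N(a)=\sum_{j\in I_N}\omega(j-a).$$

A *schedule* is a measure $\eta(ds,da)$ on $[0,3N]\times[0,2N]$ whose first marginal is Lebesgue measure. A *response* is a family $w=(w_j)_{j\in I_N}$ of measurable functions $[0,3N]\to[0,1]$ that equal $1$ on $[0,N/2]$. Set
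$$Y_j(s)=\int_{\{s'\le s\}}p_N(j-a)\,\eta(ds',da),$$
$$\mathcal C_N(\eta,w)=\sum_{j\in I_N}\int_0^{3N}w_j(s)\big(Y_j(s)-\log(1+j)\big)ds+\int\ell_N(a)\,d\eta. \tag{3.3}$$
For $\tau\in[N/2,3N]^{I_N}$, we write $\mathcal C_N(\eta,\tau)$ when $w_j=\mathbf 1_{[0,\tau_j]}$. The *sweep* is the pair
$$\eta^*(ds,da)=ds\,\delta_{s\wedge2N}(da),\qquad \tau_j^*=j.$$
Its cost is denoted by $\mathcal C_N^*$.

To compare other pairs with the sweep, define for $x\le3N$ and $y\in\mathbb R$
$$R(x,y)=x^+p_N(y)-\log(1+x^+)+\omega(y).$$
For $y\ge0$ we have
$$R(x,y)=D\Big(\frac{1+x^+}{1+y}\Big),\qquad D(z):=z-1-\log z\ge0.$$
For $-\Gamma\le y\le0$ we have $R=x^+-\log(1+x^+)\geq 0$. For $x,y\le0$ we have $R=0$. Thus $R$ can be negative only on
$$F=\{x>0,\ y<-\Gamma\}.$$

Put $R_0=R+H\mathbf 1_F$. Then $R_0\ge0$, and
$$R_0\ge1+\Gamma x/|y|\qquad\text{on }F, \tag{3.4}$$
$$R_0\ge\max\{1,\ xp_N(y)/2\}\qquad\text{if }x\ge3,\ y\le0, \tag{3.5}$$
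$$R_0\ge1/10\qquad\text{if }y\ge4,\ x\le y/2. \tag{3.6}$$
Here (3.4) uses $H\ge1+\log(1+x)$. Inequality (3.5) uses (3.4) and $\log(1+x)\le x/2$ for $x\ge3$. Inequality (3.6) uses $D(z)\ge D(3/5)>1/10$ for $z\le3/5$.

Given $(\eta,\tau)$, let $\bar\eta$ be the product of $\eta$ with counting measure on $I_N$. We regard
$$x=\tau_j-s,\qquad y=j-a$$
as functions of the triple $(s,a,j)$, and put $Z=\int R_0(x,y)\,d\bar\eta$.

**Proposition 3.4.** *For every schedule $\eta$ and every $\tau\in[N/2,3N]^{I_N}$,*
$$\bar\eta(F)\le\frac Z{2H}, \tag{3.7}$$
$$\mathcal C_N(\eta,\tau)-\mathcal C_N^*\ge\frac Z2+\frac1{8N}\sum_{j\in I_N}(\tau_j-j)^2. \tag{3.8}$$

*Proof.* **Step 1.** We first deduce (3.8) from (3.7). By Fubini's theorem and the condition on the first marginal of $\eta$,
$$\int_0^{\tau_j}Y_j\,ds=\int(\tau_j-s)^+p_N(j-a)\,d\eta,\qquad \int\log\big(1+(\tau_j-s)^+\big)d\eta=\int_0^{\tau_j}\log(1+s)\,ds.$$
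Hence
$$\mathcal C_N(\eta,\tau)=\int R\,d\bar\eta+\sum_j\int_0^{\tau_j}\log\frac{1+s}{1+j}\,ds.$$
Along the sweep, either $x=y$ or $x,y\le0$, so $R=0$ there. Consequently
$$\mathcal C_N(\eta,\tau)-\mathcal C_N^*=Z-H\bar\eta(F)+\sum_j\int_j^{\tau_j}\log\frac{1+s}{1+j}\,ds.$$
The derivative of $\log(1+s)$ is at least $1/(4N)$ on $[0,3N]$. So the last integral is at least $(\tau_j-j)^2/(8N)$, and (3.7) implies (3.8).

**Step 2.** To prove (3.7), we divide $F$ into three parts. Write
$$Z_j=\int R_0(\tau_j-s,j-a)\,d\eta,\qquad Z(s,a)=\sum_jR_0(\tau_j-s,j-a),$$
so that $Z=\sum_jZ_j=\int Z(s,a)\,d\eta$. Let $\delta=1/(2\cdot10^5H)$.

For a triple $(s,a,j)$ in $F$, put $L=a-j\in(\Gamma,N)$ and $K=\mathbb Z\cap(j+L/2,a]$. Then $K\subset I_N$ and $|K|\ge L/3$. Define:

- $F_1$: the triples with $x\ge\delta L$;
- $F_2$: the triples with $x<\delta L$ for which at least half of the $i\in K$ satisfy $\tau_i>s+L/8$;
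- $F_3$: the remaining triples.

On $F_1$ we have $R_0\ge\Gamma\delta$ by (3.4). Hence
$$\bar\eta(F_1)\le Z/(\Gamma\delta).$$

Take a triple in $F_2$. For at least $L/6$ indices $i\in K$ we have $\tau_i-s>L/8$. For these, $i-a\le0$ and $p_N(i-a)\ge\Gamma/L$. By (3.5), each contributes at least $\Gamma/16$ to $Z(s,a)$. Therefore
$$1<a-j\le96Z(s,a)/\Gamma.$$
For fixed $(s,a)$, at most $96Z(s,a)/\Gamma$ integers $j$ satisfy this. Hence
$$\bar\eta(F_2)\le96Z/\Gamma.$$

**Step 3.** It remains to estimate $F_3$. Put $Z_i=0$ for $i\notin I_N$, and
$$\mathcal M_j=\sup_{r\in\{0,1,2,\dots\}}\frac1{r+1}\sum_{i=j}^{j+r}\sqrt{Z_i}.$$
The one-sided discrete maximal operator has norm at most $2$ on $\ell^2$ [6]. Thus $\sum_j\mathcal M_j^2\le4Z$. We claim that every triple in $F_3$ satisfies
$$L\le8000\,\mathcal M_j^2. \tag{3.9}$$

This is clear if $Z_j\ge L/32$, so assume $Z_j<L/32$. The set
$$K'=\{i\in K:\tau_i\le s+L/8\}$$
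has at least $L/6$ elements. Since $\tau_i\ge N/2$ and $L<N$, it follows that $s>L/8$. The strip
$$W=[s-L/8,\,s]\times[0,2N]$$
therefore has $\eta(W)=L/8$.

Every $(s',a')\in W$ has $s'<\tau_j$. If moreover $a'\ge j$ and $s'\le\tau_j-3$, then $R_0(\tau_j-s',j-a')\ge1$ by (3.5). So $\eta(W\cap\{a'\ge j\})\le3+Z_j$, and
$$\eta(W\cap\{a'<j\})\ge L/8-3-L/32\ge L/16.$$

For $(s',a')$ in this last set and $i\in K'$, we have $\tau_i-s'\le L/4$ and $i-a'>L/2$. By (3.6), $Z_i\ge L/160$ for every $i\in K'$. Taking $r=\lfloor L\rfloor$ gives
$$\mathcal M_j\ge\frac{L/6}{L+1}\sqrt{\frac L{160}}\ge\frac17\sqrt{\frac L{160}}.$$
This proves (3.9).

Every triple in $F_3$ thus satisfies $0<\tau_j-s<8000\,\delta\mathcal M_j^2$. Since the first marginal of $\eta$ is Lebesgue measure,
$$\bar\eta(F_3)\le8000\,\delta\sum_j\mathcal M_j^2\le32000\,\delta Z.$$
Finally,
$$\frac1{\Gamma\delta}+\frac{96}\Gamma+32000\,\delta\le\frac{0.2+0.0001+0.16}H<\frac1{2H},$$
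which gives (3.7). ∎

We now pass to general responses. For $0<\xi<1$, let $\tau_j^\xi\in[N/2,3N]$ be the Lebesgue measure of $\{w_j>\xi\}$. Since $Y_j$ is nondecreasing, its integral over $\{w_j>\xi\}$ is at least its integral over $[0,\tau_j^\xi]$. Integrating in $\xi$ and using (3.8), we get
$$\mathcal C_N(\eta,w)\ge\int_0^1\mathcal C_N(\eta,\tau^\xi)\,d\xi\ge\mathcal C_N^*. \tag{3.10}$$
So the sweep is a global minimizer. The next two propositions bound the excess cost of restricted responses, whatever the schedule.

**Proposition 3.5.** *Let $640\le m\le N$. Let $w$ be a response such that, on $[3N/4,3N]$, every $w_j$ is continuous and satisfies $|w_j(s)-w_j(s')|\le1/4$ for $|s-s'|\le m$. Then, for every schedule $\eta$,*
$$\mathcal C_N(\eta,w)-\mathcal C_N^*\ge\min\Big\{\frac{N^2}{512},\ \frac{Nm}{80}\log\frac m{80}\Big\}.$$

*Proof.* Call $j$ *crossing* if $w_j$ takes the value $1/2$ on $[3N/4,3N]$. If $j$ is not crossing, then either $\tau_j^\xi\ge11N/4$ for all $\xi<1/2$, or $\tau_j^\xi\le3N/4$ for all $\xi>1/2$. In both cases
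$$\int_0^1(\tau_j^\xi-j)^2d\xi\ge N^2/32.$$
If at least $N/2$ indices are not crossing, then (3.8) and (3.10) give the lower bound $N^2/512$. Assume from now on that at least $N/2$ indices are crossing.

For $\tau\in[N/2,3N]^{I_N}$, let $P(\tau)$ be the $\bar\eta$-measure of
$$E=\{x>0,\ y\le0\}\cup\{x\le0,\ y>0\}.$$
Put $l=m/80\in[8,N]$. The triples with $0<x\le l$ have measure at most $Nl$. Those with $0<y\le l$ have measure at most $3N(l+1)\le4Nl$. Every other triple of $E\setminus F$ satisfies either $R_0\ge l/2$ or $R_0\ge\log l-1$. In both cases $R_0\ge\frac12\log l$. Using (3.7), (3.8) and $H\ge\log l$, we obtain
$$P(\tau)\le5Nl+\frac{2Z}{\log l}+\frac Z{2H}\le\frac{Nm}{16}+\frac5{\log l}\big(\mathcal C_N(\eta,\tau)-\mathcal C_N^*\big). \tag{3.11}$$

If $j$ is crossing, then $1/4\le w_j\le3/4$ on an interval of length $m$. Hence $\tau_j^\xi-\tau_j^{1-\xi}\ge m$ for $\xi<1/4$. A triple with $\tau_j^{1-\xi}\le s<\tau_j^\xi$ belongs to $E$ for exactly one of the vectors $\tau^\xi$ and $\tau^{1-\xi}$, whatever the value of $a$. It follows that $P(\tau^\xi)+P(\tau^{1-\xi})\ge Nm/2$ for $\xi<1/4$, and so
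$$\int_0^1P(\tau^\xi)\,d\xi\ge Nm/8.$$
Integrating (3.11) over $\xi$ and applying (3.10) completes the proof. ∎

**Proposition 3.6.** *Let $N\ge400n$, and let $\mathcal T$ be a set of at most $n+1$ points. Suppose that $\tau\in[N/2,3N]^{I_N}$ has all its coordinates in $\mathcal T\cup[N/2,3N/4]$. Then, for every schedule $\eta$,*
$$\mathcal C_N(\eta,\tau)-\mathcal C_N^*\ge10^{-5}N^2/n.$$

*Proof.* If at least $N/2$ coordinates are at most $3N/4$, then (3.8) gives the lower bound $N^2/256$. Otherwise the numbers $n_z=|\{j:\tau_j=z\}|$, $z\in\mathcal T$, have sum at least $N/2$. Those with $n_z<48$ contribute at most $96n\le N/4$. By the Cauchy–Schwarz inequality,
$$\sum_{z:\,n_z\ge48}n_z^2\ge\frac{N^2}{32n}.$$

Fix $z$ with $n_z\ge48$. The points $(s,a)$ with $3\le z-s\le n_z/8$ have $\eta$-measure at least $n_z/16$. For each such point, at most $n_z/4+1\le n_z/2$ indices satisfy $0<j-a<n_z/4$. Every other $j$ with $\tau_j=z$ has $R_0\ge1/10$, by (3.5) or (3.6). Thus
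$$\sum_{j:\,\tau_j=z}Z_j\ge n_z^2/320.$$
Summing over $z$ gives $Z\ge N^2/(10240\,n)$, and the result follows from (3.8). ∎

### 3.3 Proof of Theorem 3.2

The proof has three steps.

**Step 1. The model.** Let
$$\mathcal S=\{\mathsf o,\mathsf e,\dagger\}\cup\{(N,j):N\in\mathcal N,\ j\in I_N\},$$
and start from $(X_0,\Lambda_0)=(0,\mathsf o)$. The environment is
$$dX_t=\mathbf 1_{\{\Lambda_t=\mathsf e\}}\,dt+dB_t.$$
The states $\dagger$ and $(N,j)$ are absorbing. Set
$$q(\mathsf o,(N,j);u)=\kappa_N\,p_N(j-2Nu),\qquad q(\mathsf o,\mathsf e;u)=\frac12,\qquad q(\mathsf e,(N,j);u)=\frac{\kappa_N\log(1+j)}N.$$
The only other transitions lead from $\mathsf o$ and $\mathsf e$ to $\dagger$. Their rates are chosen so that $\mathsf o$ and $\mathsf e$ have total exit rate $1$ under every action. This is possible by (3.2), because
$$\sum_{j\in I_N}p_N(j-a)\le H_N+1+10^6H_N^3\le2\cdot10^6H_N^3. \tag{3.12}$$

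The series of rates converges uniformly in $u$, so (A1) holds. For (A2), take $\Phi=1$ on $\{\mathsf o,\mathsf e,\dagger\}$ and $\Phi(N,j)=\Phi_N\geq 1$. Here $\Phi_N$ tends to infinity slowly enough that $\sum\kappa_NH_N^3\Phi_N<\infty$.

The function $\rho(t)=4(1-e^{-t})$ maps $[0,T]$ onto $[0,3]$, with $1\le\rho'\le4$. Fix a smooth function $\chi:[0,3]\to[0,1]$ that vanishes on $[0,1/2]$ and equals $1$ on $[3/4,3]$. For $t>0$, put
$$\zeta(t)=e^{t/2}\,\frac{\frac12+\int_0^tre^{-r}\,dr}{\int_0^te^{-r}(1-\cos r)\,dr}.$$
The running cost vanishes at $\mathsf e$ and $\dagger$. In the other states it is
$$f(t,x,\mathsf o,u)=4\sum_{N\in\mathcal N}\frac{\kappa_N}N\,\ell_N(2Nu),$$
$$f(t,x,(N,j),u)=16e^{-t}\Big[1-u\,\chi(\rho(t))\big(1-\zeta(t)\sin x\big)\Big].$$
The series converges uniformly, since $0\le\ell_N\le NH_N$. The second expression does not depend on $(N,j)$. It is smooth because $\chi(\rho(t))$ vanishes near $t=0$. Hence (A3) holds with absolute constants.

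**Step 2. Reduction to the deterministic problem.** Let $\nu$ be a Markov policy. For $N\in\mathcal N$, use the variables $s=N\rho(t)$ and $a=2Nu$. The image $\eta^N$ of the measure $4Ne^{-t}\,dt\,\nu_t(du|\mathsf o)$ under this change of variables is a schedule. Put
$$\bar u_j(s)=\int u\,\nu_t(du|(N,j)),\qquad w_j^N(s)=1-\chi(s/N)\,\bar u_j(s).$$
Then $w^N$ is a response. We claim that
$$J(\nu)=J_0+\sum_{N\in\mathcal N}\frac{\kappa_N}{N^2}\,\mathcal C_N(\eta^N,w^N), \tag{3.13}$$
where $J_0$ does not depend on $\nu$.

The chain can reach $(N,j)$ by time $t$ in two ways. The event that it has jumped there directly from $\mathsf o$ has probability
$$\int_0^te^{-r}\kappa_N\int p_N(j-2Nu)\,\nu_r(du|\mathsf o)\,dr=\frac{\kappa_N}{4N}Y_j(s).$$
On this event $X_t=B_t$, so $\sin X_t$ has conditional mean zero.

Alternatively, the chain spends a time $v$ in $\mathsf e$ and enters $(N,j)$ at time $r$, where $0<v<r\le t$. The density of $(v,r)$ is $\frac{\kappa_N\log(1+j)}{2N}e^{-r}$, which does not depend on $\nu$. Here $X_t=v+B_t$, so $\sin X_t$ has conditional mean $e^{-t/2}\sin v$. By the definition of $\zeta$,
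$$\int_0^te^{-r}\int_0^r\big(1-\zeta(t)e^{-t/2}\sin v\big)\,dv\,dr=-\frac12.$$

Adding the two contributions gives
$$\mathbb E\big[1-\zeta(t)\sin X_t;\ \Lambda_t=(N,j)\big]=\frac{\kappa_N}{4N}\big(Y_j(s)-\log(1+j)\big).$$
The probability $\mathbb P(\Lambda_t=(N,j))$ differs from this expression by a term independent of $\nu$. Since $ds=4Ne^{-t}dt$, the expected cost incurred at $(N,j)$ is
$$\frac{\kappa_N}{N^2}\int_0^{3N}w_j^N(s)\big(Y_j(s)-\log(1+j)\big)\,ds$$
plus a term independent of $\nu$.

Finally, $\mathbb P(\Lambda_t=\mathsf o)=e^{-t}$, so the expected cost incurred at $\mathsf o$ is $\sum_N\kappa_NN^{-2}\int\ell_N\,d\eta^N$. All the series converge absolutely by (3.2) and (3.12). This proves (3.13).

**Step 3. Proof of (a)–(d).** Let $\nu^*$ use the actions
$$u^*(t,\mathsf o)=\min\{\rho(t)/2,\,1\},\qquad u^*(t,(N,j))=\mathbf 1_{\{N\rho(t)\ge j\}},$$
and the action $0$ at $\mathsf e$ and $\dagger$. This policy produces the sweep for every $N$ simultaneously. By (3.10) and (3.13), it is optimal, which proves (a). Moreover, for every Markov policy,
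$$J(\nu)-V=\sum_{N\in\mathcal N}\frac{\kappa_N}{N^2}\big(\mathcal C_N(\eta^N,w^N)-\mathcal C_N^*\big), \tag{3.14}$$
and every term of the sum is nonnegative.

For (b), let $\nu$ be $\psi$-relaxed. The mean of a measure on $[0,1]$ is $1$-Lipschitz for $W_1$. Also, $|s-s'|\le Nh$ implies $|t-t'|\le h$, and $w_j^N=1-\bar u_j$ on $[3N/4,3N]$. So Proposition 3.5 applies with $m=Nh$, and (3.14) gives (b).

For (c), let $\nu$ be an $n$-step policy, and let $\mathcal T$ be the set of endpoints of its intervals in the variable $s$. Keep $\eta^N$ fixed. The value of $\bar u_j$ on an interval $I$ enters (3.3) linearly, with coefficient
$$-\int_I\chi(s/N)\big(Y_j(s)-\log(1+j)\big)\,ds.$$
Since $Y_j$ is nondecreasing, once one coefficient is negative, all later ones are nonpositive. We can therefore replace each $\bar u_j$ by $\mathbf 1_{[z_j,3N]}$, for some $z_j\in\mathcal T$, without increasing $\mathcal C_N$. For the resulting response, $\tau_j^\xi=z_j$ if $z_j\ge3N/4$, and $\tau_j^\xi\in[N/2,3N/4]$ otherwise. Proposition 3.6, (3.10) and (3.14) now give (c).

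For (d), note that $u^*(\cdot,\mathsf o)$ is $2$-Lipschitz. The switching time $t_{N,j}=\rho^{-1}(j/N)$ exceeds $\log(4/3)>1/4$. Replace each switch by a linear increase from $0$ to $1$ on $[t_{N,j}-h,\,t_{N,j}]$. The new policy is $(1/h)$-Lipschitz, and $w_j^N$ changes only on $[j-4Nh,\,j]$. Along the sweep,
$$Y_j(s)-\log(1+j)=-\log(1+j-s),\qquad s\le j.$$
Hence $\mathcal C_N$ increases by at most $4N^2h\log(1+4Nh)$, and (3.14) gives (d). ∎

**Remark 3.7.** As in [11], (A1) asks only for continuity of the rates in the action. Lipschitz dependence does not restore any order above one that is valid for all compact action sets.

To see this, take the model of Corollary 3.3(ii) and $0<\beta<\alpha-1$. Since $\sum_j|p_N'(j-a)|\le4$ for almost every $a$, (3.12) gives
$$\sum_j|p_N(j-a)-p_N(j-a')|\le CH_N^3|a-a'|^\beta.$$
So the rates are $\beta$-Hölder in $u$ for the $\ell^1(\mathcal S)$ norm. The cost is Lipschitz in $u$, since $|\ell_N'|\le H_N$.

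By Assouad's theorem [1], there are $k$ and a map $\iota:[0,1]\to\mathbb R^k$ with $|\iota(u)-\iota(u')|\asymp|u-u'|^\beta$. Relabel the actions by $\iota$. On the compact set $\iota([0,1])$, the rates and the cost are Lipschitz. Because $\iota^{-1}$ is Lipschitz, the lower bound $\Delta(h)\ge c_\alpha h^\alpha$ persists, with a smaller constant.

**Remark 3.8.** We have not closed the logarithmic gap between Proposition 3.1 and Corollary 3.3(i). The examples also use a continuum of actions at the state $\mathsf o$, and we do not determine the worst-case order for a countable state space with a fixed finite action set.
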